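\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\Sp}{\mathcal{S}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\title{\bf A Short Proof of the Leader's Maximum Principle for a Stackelberg Game
with Asymmetric Noisy Observations and a Stable Response}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract:}\quad This paper revisits the leader's maximum principle of Zheng and Shi, for a Stackelberg stochastic differential game in which only the follower's observation is noisy. The principle is false as printed. One example shows that its pointwise inequality needs a correction, and another shows that even the corrected inequality can fail when the follower's response is unstable. We prove the corrected principle in their setting, assuming Lipschitz regularity of the data, Lipschitz stability and moment bounds for the response at the optimum, and an adjoint solution with a moment of order greater than two. The proof applies It\^o's formula once, under the probability of the competing control, and uses no variational equation. Their assumption that the Girsanov density is adapted to the observation can also be removed, at the price of one more term in the adjoint equation.

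\section{Introduction}

In a Stackelberg game the leader commits to a control and the follower answers it optimally. For a diffusion, this answer is described by the follower's Hamiltonian system, so the leader controls a coupled {\it forward-backward stochastic differential equation} (FBSDE). Yong \cite{Yong02} developed this approach for {\it linear-quadratic} (LQ) games. Bensoussan et al.\ \cite{BCS15} obtained maximum principles for nonlinear games. Shi et al.\ \cite{SWX16} gave the follower less information than the leader, which brings conditional expectations into the FBSDE.

Noisy observations add a probability measure that depends on the controls. For one controller, such problems were treated by Bensoussan \cite{Ben92} and Li and Tang \cite{LT95}, and for FBSDEs by Wu \cite{Wu10} and Wang et al.\ \cite{WWX13}. Zheng and Shi \cite{ZS20} combined the two lines of work. Their main result, Theorem 3.3, is the leader's maximum principle. They linearize the coupled system, state without proof that six difference quotients converge (their Lemma 3.2), expand the cost, derive an equation for the logarithmic derivative of the density, and finish by duality.

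An alternative to linearization is an exact formula for the increment of the cost, an idea that goes back to Rozonoer \cite{Roz59}. The closest work to ours is by Meng et al.\ \cite{MST17a,MST17b}, who used it for partially observed FBSDEs that are decoupled and contain no conditional expectations. They compute under the optimal probability. This requires a second It\^o computation and leaves three terms containing a difference of densities, for which they have a Lipschitz estimate. We compute under the probability of the competing control, as Zheng and Shi do in their verification theorem for the follower \cite[Theorem 3.2]{ZS20}, and these terms do not arise.

The results are as follows.

(1) The leader's maximum principle (Theorem \ref{main}) follows from one application of It\^o's formula and dominated convergence. Neither the state nor the density is differentiated with respect to the control. Besides the assumptions (A1)--(A4) of \cite{ZS20}, we use a regularity condition (B1) and a stability condition (B2), and we take the adjoint processes to have a moment of order greater than two.

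(2) We do not prove the statement of \cite{ZS20} word for word, because it is false in two ways. Its pointwise inequality contains an extra term. Under the hypotheses in (1), that inequality is true after conditioning on the observation, and is true pointwise exactly when the extra term vanishes (Remark \ref{compare} and Subsection \ref{ex1}). Moreover, without (B2) both versions can fail, even when the response and the adjoint solution are unique (Subsection \ref{ex2}).

(3) With the other hypotheses in (1) retained, the adaptedness assumption (A4) can be dropped if one term is added to the adjoint equation (Theorem \ref{general}). Remark 3.1 of \cite{ZS20} leaves this case open.

Section 2 sets up the game, and Section 3 contains the proofs. Section 4 gives the two counterexamples and two cases in which (B2) holds. Section 5 concludes.

\section{Problem formulation}

Fix $T>0$. On $(\Omega,\F,\PP)$, let $W$ and $Y$ be independent Brownian motions in $\R^{d_1}$ and $\R^{d_2}$. Let $\F_t$ and $\F^Y_t$ be the augmented filtrations of $(W,Y)$ and of $Y$. The spaces $\HH^j$ and $\Sp^j$ consist of the progressively measurable processes for which, respectively,
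\[
\|\eta\|_j:=\Big\|\Big(\int_0^T|\eta|^2dt\Big)^{1/2}\Big\|_{L^j(\PP)}
\quad\text{and}\quad
\|\eta\|_j^*:=\Big\|\sup_{t\le T}|\eta(t)|\Big\|_{L^j(\PP)}
\]
are finite. For $i=1,2$, let $U_i\subseteq\R^{m_i}$ be nonempty and convex. The set $\U_i$ consists of the $U_i$-valued processes with $\sup_t\E|u_i(t)|^j<\infty$ for all $j$ that are progressively measurable for $\F^Y_t$ if $i=1$ (the follower), and for $\F_t$ if $i=2$ (the leader).

For $u=(u_1,u_2)\in\U_1\times\U_2$, write $y=(x,u_1,u_2)$. The state $x$ and the density $Z$ are given by
\begin{equation}\label{state}
\left\{\begin{aligned}
dx&=b(t,y)\,dt+\sigma(t,y)\,dW,\qquad x(0)=x_0\in\R^n,\\
Z(t)&=\exp\Big\{\int_0^th(s,y)^\top dY-\frac12\int_0^t|h(s,y)|^2ds\Big\}.
\end{aligned}\right.
\end{equation}
Put $d\PP^u=Z(T)\,d\PP$ and $W^u=Y-\int_0^\cdot h\,dt$. The costs are
\[
J_i(u_1,u_2)=\E^u\Big[\int_0^Tl_i(t,y)\,dt+G_i(x(T))\Big],\qquad i=1,2.
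\]
All coefficients are Borel functions on the whole Euclidean space, and all bounds below are uniform in $t$.

\medskip
{\bf(A1)} $b,\sigma,h$ are $C^1$ in $y$ with bounded derivatives, $b,\sigma$ have linear growth, and $h$ is bounded.

{\bf(A2)} $l_i$ and $G_i$ are $C^1$ in $y$ and $x$, respectively. They have quadratic growth, and their gradients have linear growth.
\medskip

By Girsanov's theorem, $(W,W^u)$ is a Brownian motion under $\PP^u$.

\medskip
{\bf Problem of the follower.} Given $u_2\in\U_2$, find a minimizer $u_1[u_2]$ of $J_1(\cdot,u_2)$ on $\U_1$. We call it the {\it response} to $u_2$.

{\bf Problem of the leader.} Find a minimizer $\bar u_2$ of $J(u_2):=J_2(u_1[u_2],u_2)$ on $\U_2$.
\medskip

We use two standard estimates, neither of which concerns a coupled system. First, the Burkholder--Davis--Gundy (BDG) and Gronwall inequalities give, for $j\ge2$ and any control pairs $u,\tilde u$,
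\begin{equation}\label{sde}
x\in\Sp^j,\qquad \|x-\tilde x\|_j^*\le C_j\|u-\tilde u\|_j,\qquad \|Z\|_j^*+\|1/Z\|_j^*\le C_j.
\end{equation}
Second, let $j>1$ and let $\mathcal A,\mathcal B$ be bounded, progressively measurable linear maps. The backward equation
\[
-d\eta=(\mathcal A\eta+\mathcal Bz+e)\,dt-z\,d(W,Y),\qquad \eta(T)=\eta_T,
\]
has a unique solution in $\Sp^j\times\HH^j$, and
\begin{equation}\label{bsde}
\|\eta\|_j^*+\|z\|_j\le C\Big\||\eta_T|+\int_0^T|e|\,dt\Big\|_{L^j(\PP)},
\end{equation}
provided the right side is finite. Here $C$ depends only on $j$, $T$ and the bounds on $\mathcal A,\mathcal B$; see \cite[Proposition 3.2 and Theorem 4.2]{BDHPS03}.

\section{Maximum principle for Stackelberg equilibrium}

\subsection{The problem of the follower}

Let $H_1=l_1+\la p,b\ra+\la k,\sigma\ra+\la K,h\ra$ and
\[
f:=H_{1x}=l_{1x}+b_x^\top p+\sigma_x^\top k+h_x^\top K,
\]
where $\sigma_x^\top k$ is summed over the columns of $\sigma$ and $k$. The follower's adjoint equations are
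\begin{equation}\label{fadj}
\left\{\begin{aligned}
-dP&=l_1\,dt-K'^\top dW-K^\top dW^u,& P(T)&=G_1(x(T)),\\
-dp&=f\,dt-k\,dW-k'\,dW^u,& p(T)&=G_{1x}(x(T)).
\end{aligned}\right.
\end{equation}
By \eqref{bsde}, for each control pair they have a unique solution, lying in $\Sp^j\times\HH^j$ for every $j$. Primes mark integrands that \cite{ZS20} omits. They are needed in general because $\F_t$ is generated by two Brownian motions. The equations of \cite{ZS20} are the case in which they vanish.

The follower's maximum principle \cite{Ben92,LT95} says that a response satisfies
\begin{equation}\label{fmp}
\E\int_0^T\la ZH_{1u_1},v_1-u_1\ra\,dt\ge0,\qquad v_1\in\U_1.
\end{equation}
We use \eqref{fmp} only in Proposition \ref{stable}. Zheng and Shi assume that it can be solved for $u_1$, in the following sense. Set
\[
\xi=(x,u_2,p,k,K),\qquad \hat\xi(t)=\E^u[\xi(t)\,|\,\F_t^Y],\qquad \zeta=(\xi,\hat\xi),
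\]
taking progressively measurable versions of conditional expectations.

\medskip
{\bf(A3)} There is a function $\psi$ such that, for every $u_2\in\U_2$, the response exists and satisfies $u_1[u_2](t)=\psi(t,\hat\xi(t))$.

{\bf(A4)} For every $u_2\in\U_2$, the density $Z$ of the pair $(u_1[u_2],u_2)$ is $\F^Y_t$-adapted.
\medskip

These are the assumptions made before (3.14) and in Remark 3.1 of \cite{ZS20}. Under (A4), Bayes' formula and the independent increments of $Y$ give, for $\eta\in\HH^j$ with $j>1$,
\begin{equation}\label{hat}
\hat\eta(t):=\E^u[\eta(t)\,|\,\F^Y_t]=\E[\eta(t)\,|\,\F^Y_T],\qquad \|\hat\eta\|_j\le\|\eta\|_j.
\end{equation}
The inequality is Jensen's, for $L^2(0,T)$-valued random variables. In particular, the map $\eta\mapsto\hat\eta$ does not depend on the control.

Fix an optimal control $\bar u_2$ of the leader. Bars denote quantities along $(u_1[\bar u_2],\bar u_2)$, including $\bar\E$ and $\bar W:=W^{\bar u}$. Unbarred quantities belong to a competing pair $u=(u_1[u_2],u_2)$, and $\Delta\phi:=\phi-\bar\phi$. The next two hypotheses are not stated in \cite{ZS20}.

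\medskip
{\bf(B1)} The functions $\psi,b_x,\sigma_x,h_x,l_{1x},G_{1x}$ are Lipschitz in the variables other than $t$, and are differentiable at almost every point of the optimal trajectory (for $G_{1x}$, at $\bar x(T)$ a.s.).

{\bf(B2)} Let $v_2\in\U_2$ with $v_2-\bar u_2$ bounded, and put $u_2^\theta=\bar u_2+\theta(v_2-\bar u_2)$. Then, as $\theta\downarrow0$,
\[
\|u_1[u_2^\theta]-\bar u_1\|_2=O(\theta),\qquad \|u_1[u_2^\theta]\|_j=O(1)\ \text{ for every }j.
\]

\begin{remark}
The derivatives in (B1) already appear in the adjoint equation of \cite{ZS20}. Given \eqref{hat} and (B1), the first bound in (B2) follows from the conclusion of their Lemma 3.2. It asks that one difference quotient be bounded, where that lemma asserts that six converge. The second bound is automatic if $U_1$ is bounded. It controls the quadratic remainders weighted by $Z$, which \cite{ZS20} discards without an estimate.
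\end{remark}

By (A2) and (B1), with $b_x,\sigma_x,h_x$ evaluated at $y$,
\begin{equation}\label{point}
\begin{aligned}
|\Delta l_i|&\le C(1+|\bar y|+|\Delta y|)|\Delta y|,\\
|\Delta f-b_x^\top\Delta p-\sigma_x^\top\Delta k-h_x^\top\Delta K|&\le C(1+|\bar\xi|)|\Delta y|,\\
|\Delta G_i|+|\Delta G_{1x}|&\le C(1+|\bar x(T)|+|\Delta x(T)|)|\Delta x(T)|.
\end{aligned}
\end{equation}

\begin{lemma}\label{est}
Assume {\rm(A1)--(A4)}, {\rm(B1)} and {\rm(B2)}, and take $u_2=u_2^\theta$. For all $1<r<2\le j$,
\[
\|\Delta x\|_j^*+\|\Delta y\|_j\to0,\qquad
\|\Delta x\|_2^*+\|\Delta y\|_2+\|\Delta P\|_r^*+\|\Delta\zeta\|_r=O(\theta).
\]
\end{lemma}

\begin{proof}
By (B2) and \eqref{sde}, the quantity $\|\Delta x\|_j^*+\|\Delta y\|_j$ is $O(\theta)$ for $j=2$ and is bounded for every $j$. By interpolation it tends to zero for every $j$.

In terms of $(W,Y)$, the drivers in \eqref{fadj} are $l_1+\la K,h\ra$ and $f+k'h$. So $\Delta P$ and $\Delta p$ solve linear backward equations with linear parts $\la\Delta K,h\ra$ and $b_x^\top\Delta p+\sigma_x^\top\Delta k+\Delta k'\,h$. By \eqref{point}, their free terms are bounded by $V|\Delta y|$ and $V|\Delta y|+C|\Delta K|$, where
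\[
V=C(1+|\bar y|+|\Delta y|+|\bar\xi|+|\bar k'|)
\]
is bounded in every $\HH^j$. By H\"older's inequality, $\int_0^TV|\Delta y|\,dt$ and both terminal values are $O(\theta)$ in $L^r$. Apply \eqref{bsde} first to $\Delta P$ and then to $\Delta p$, and use \eqref{hat} for $\Delta\hat\xi$.
\end{proof}

\subsection{The problem of the leader}

Substitute $u_1=\psi(t,\hat\xi)$ in all coefficients. For adjoint processes $q,Q,\varphi,\delta,\beta$, define the random functions
\begin{equation}\label{H}
\begin{aligned}
H(t,\zeta)&=l_2+\la\varphi,b\ra+\la\delta,\sigma\ra+\la\gamma,h\ra+Ql_1+\la q,f\ra,
\qquad \gamma:=\beta+Q\bar K+\bar k'^\top q,\\
G(x)&=G_2(x)+Q(T)G_1(x)+\la q(T),G_{1x}(x)\ra.
\end{aligned}
\end{equation}
Here $\xi$ and $\hat\xi$ are independent variables. Put
\[
a(t)=\bar\E[\bar H_{\hat\xi}(t)\,|\,\F^Y_t],\qquad
\Lambda=\bar H_\xi+a=(\Lambda_x,\Lambda_{u_2},\Lambda_p,\Lambda_k,\Lambda_K).
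\]
The leader's adjoint system is
\begin{equation}\label{adj}
\left\{\begin{aligned}
dq&=\Lambda_p\,dt+\Lambda_k\,dW,& q(0)&=0,\\
dQ&=\Lambda_K^\top d\bar W,& Q(0)&=0,\\
-d\varphi&=\Lambda_x\,dt-\delta\,dW-\delta'\,d\bar W,& \varphi(T)&=G_x(\bar x(T)),\\
-d\alpha&=\bar l_2\,dt-\beta'^\top dW-\beta^\top d\bar W,& \alpha(T)&=G_2(\bar x(T)).
\end{aligned}\right.
\end{equation}
When the primed integrands vanish, this is system (3.30) of \cite{ZS20}. Indeed, their Hamiltonian is then $H_2=H+Q\la K-\bar K,h\ra$. Its derivatives at $\bar\zeta$ agree with those of $H$ except in $K$, and their equation for $Q$ uses $\bar f_K^\top q=\bar H_K$.

As in \cite{ZS20}, a solution of \eqref{adj} is taken as given. No integrability class is specified there. By a {\it solution} we mean one with
\[
q,Q,\varphi,\alpha\in\Sp^\rho,\qquad \delta,\delta',\beta,\beta'\in\HH^\rho\qquad\text{for some }\rho>2.
\]
Fix $s\in(2,\rho)$ and $r\in(1,2)$ with $1/r+1/s<1$. By \eqref{sde} and H\"older's inequality,
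\begin{equation}\label{holder}
\E^u\int_0^T|\eta_1||\eta_2|\,dt\le C\|\eta_1\|_s\|\eta_2\|_r,\quad\text{with $C$ independent of $u$.}
\end{equation}
Since $|\Delta y|\le C|\Delta\zeta|$, the bounds \eqref{point} give, at every point $\zeta$,
\begin{equation}\label{dom}
|H(t,\zeta)-H(t,\bar\zeta)|\le\big(M+C(1+|Q|)|\Delta y|\big)|\Delta\zeta|,
\end{equation}
where
\[
M=C\big[(1+|q|+|Q|)(1+|\bar y|+|\bar\xi|)+|\varphi|+|\delta|+|\gamma|\big]\in\HH^s.
\]
In particular $|\bar H_\zeta|\le M$, and $a,\Lambda\in\HH^s$ by \eqref{hat}.

\begin{lemma}\label{identity}
Assume {\rm(A1)--(A4)} and {\rm(B1)}, and take a solution of \eqref{adj}. For every $u_2\in\U_2$,
\begin{equation}\label{inc}
J(u_2)-J(\bar u_2)=\E^u\Big[\int_0^T\big(\la\Lambda_{u_2},\Delta u_2\ra+R_H+R_h\big)dt+R_G\Big],
\end{equation}
where
\begin{gather*}
R_H=\Delta H-\la\bar H_\zeta,\Delta\zeta\ra,\qquad
R_G=\Delta G-\la G_x(\bar x(T)),\Delta x(T)\ra,\\
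R_h=\la\delta'^\top\Delta x-\Delta P\,\Lambda_K,\Delta h\ra.
\end{gather*}
\end{lemma}

\begin{proof}
Let
\[
N=\alpha+\la\varphi,\Delta x\ra-\la q,\Delta p\ra-Q\,\Delta P.
\]
The initial and terminal conditions give $N(0)=\alpha(0)=J(\bar u_2)$ and $N(T)=G_2(x(T))-R_G$. Apply It\^o's formula under $\PP^u$, using $d\bar W=dW^u+\Delta h\,dt$. The four summands of $N$ have the drifts
\begin{align*}
&-\bar l_2+\la\beta,\Delta h\ra,\\
&\la\varphi,\Delta b\ra+\la\delta,\Delta\sigma\ra-\la\Lambda_x,\Delta x\ra+\la\delta'^\top\Delta x,\Delta h\ra,\\
&\la q,\Delta f+\bar k'\Delta h\ra-\la\Lambda_p,\Delta p\ra-\la\Lambda_k,\Delta k\ra,\\
&Q\big(\Delta l_1+\la\bar K,\Delta h\ra\big)-\la\Lambda_K,\Delta K\ra-\Delta P\la\Lambda_K,\Delta h\ra.
\end{align*}
By \eqref{H}, their sum is
\begin{equation}\label{drift}
-l_2+\la\Lambda_{u_2},\Delta u_2\ra+\Delta H-\la\bar H_\xi,\Delta\xi\ra-\la a,\Delta\xi\ra+R_h.
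\end{equation}
The states have moments of every order, so the stochastic integrands of $N$ lie in $\HH^2$. Since $Z(T)\in L^2$, the BDG inequality shows that their integrals are $\PP^u$-martingales. Finally, by \eqref{hat} and the tower property,
\[
\E^u\la a,\Delta\xi\ra=\E^u\la a,\Delta\hat\xi\ra=\E^u\la\bar H_{\hat\xi},\Delta\hat\xi\ra\quad\text{for a.e. }t.
\]
Integrating \eqref{drift} and taking $\E^u$ now gives \eqref{inc}.
\end{proof}

\begin{theorem}\label{main}
Let $\bar u_2$ be optimal for {\bf Problem of the leader}, and assume {\rm(A1)--(A4)}, {\rm(B1)} and {\rm(B2)}. Then, for every solution of \eqref{adj} and every $v\in U_2$,
\begin{equation}\label{mp}
\big\la\bar H_{u_2}(t)+\bar\E[\bar H_{\hat u_2}(t)\,|\,\F_t^Y],\ v-\bar u_2(t)\big\ra\ge0,\qquad\text{a.e. }t,\ \text{a.s.}
\end{equation}
\end{theorem}

\begin{proof}
Take $u_2=u_2^\theta$ in \eqref{inc}. We show that each remainder contributes $o(\theta)$.

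Write $|R_H|=\varepsilon|\Delta\zeta|$, with $\varepsilon=0$ where $\Delta\zeta=0$. By Lemma \ref{est}, $\Delta\zeta\to0$ in $dt\otimes d\PP$-measure. Since $H$ is differentiable at $\bar\zeta$, also $\varepsilon\to0$ in measure. By \eqref{dom},
\[
\varepsilon\le\min(\varepsilon,2M)+C(1+|Q|)|\Delta y|.
\]
Both terms tend to zero in $\HH^s$: the first by dominated convergence, and the second by $Q\in\Sp^\rho$ and Lemma \ref{est}. Hence, by \eqref{holder},
\[
\E^u\int_0^T|R_H|\,dt\le C\|\varepsilon\|_s\|\Delta\zeta\|_r=o(\theta).
\]
The same argument without the time integral gives $\E^u|R_G|=o(\theta)$, because
\[
|\Delta G|\le C(1+|q(T)|+|Q(T)|)(1+|\bar x(T)|+|\Delta x(T)|)|\Delta x(T)|.
\]
For $R_h$, choose $j$ with $1/r+1/s+1/j<1$. Since $|\Delta h|\le C|\Delta y|$,
\[
\E^u\int_0^T|R_h|\,dt\le C\big(\|\Delta x\|^*_r+\|\Delta P\|^*_r\big)\big(\|\delta'\|_s+\|\Lambda_K\|_s\big)\|\Delta y\|_j=o(\theta).
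\]

Since $\|\Delta h\|_2\to0$, we have $Z(T)\to\bar Z(T)$ in probability, and so in every $L^j$ by \eqref{sde}. Dividing \eqref{inc} by $\theta$, we obtain
\begin{equation}\label{integrated}
0\le\lim_{\theta\downarrow0}\frac{J(u_2^\theta)-J(\bar u_2)}{\theta}
=\bar\E\int_0^T\la\Lambda_{u_2},v_2-\bar u_2\ra\,dt.
\end{equation}
Take $v_2=v$ on the set $\{\la\Lambda_{u_2},v-\bar u_2\ra<0,\ |\bar u_2|\le L\}$ and $v_2=\bar u_2$ elsewhere. By \eqref{integrated} this set is null for every $L$, which proves \eqref{mp}.
\end{proof}

\begin{remark}\label{compare}
By the tower property, \eqref{integrated} is the integrated inequality (3.28) of \cite{ZS20}. The pointwise condition printed there as (3.31) is
\begin{equation}\label{printed}
\la\bar H_{u_2},v-\bar u_2\ra+\la a_{u_2},v-\hat{\bar u}_2\ra\ge0,\qquad
a_{u_2}=\bar\E[\bar H_{\hat u_2}\,|\,\F_t^Y].
\end{equation}
Its left side is that of \eqref{mp} plus $D:=\la a_{u_2},\bar u_2-\hat{\bar u}_2\ra$, and $\bar\E[D\,|\,\F_t^Y]=0$. So Theorem \ref{main} gives \eqref{printed} after conditioning on $\F^Y_t$. It gives \eqref{printed} itself when $D=0$, for instance when $\psi$ does not depend on $\hat u_2$ or when $\bar u_2$ is $\F_t^Y$-adapted.

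Conversely, suppose that \eqref{printed} holds. By continuity it holds for all $v\in U_2$ outside one null set. Taking $v=\bar u_2(t,\omega)$ gives $D\ge0$, and hence $D=0$. Thus, under its hypotheses, Theorem \ref{main} yields the printed condition in every case in which that condition is true.
\end{remark}

The next result is an extension and is not needed for Theorem \ref{main}. Filters that depend on the control through the probability were treated earlier, for forward systems and by variational equations, by Buckdahn et al.\ \cite{BLM17}.

\begin{theorem}\label{general}
Theorem \ref{main} holds without {\rm(A4)} if, in the last equation of \eqref{adj}, $\bar l_2$ is replaced by $\bar l_2+\la a,\bar\xi-\hat{\bar\xi}\ra$.
\end{theorem}

\begin{proof}
Assumption (A4) was used only through \eqref{hat}. Write $\E_Y=\E[\,\cdot\,|\,\F^Y_T]$ and $\pi=Z/\E_YZ$. Bayes' formula now reads $\hat\eta=\E_Y[\pi\eta]$. Since $1/\E_YZ\le\E_Y[1/Z]$, both $1/\E_YZ$ and $\pi$ are bounded in every $\Sp^j$. As $M\in\HH^s$ for every $s<\rho$, the same is true of $a$ and $\Lambda$. Moreover,
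\begin{equation}\label{dZ}
|\Delta Z|\le(Z+\bar Z)|\Delta\log Z|,\qquad \|\Delta\log Z\|_j^*\le C\|\Delta h\|_j,
\end{equation}
and
\[
\Delta\pi=\frac{\Delta Z-\bar\pi\,\E_Y\Delta Z}{\E_YZ},\qquad
\Delta\hat\xi=\E_Y[\pi\,\Delta\xi+\Delta\pi\,\bar\xi\,].
\]
Along $u_2^\theta$, H\"older's inequality shows in turn that $\|\Delta Z\|_r^*$, $\|\Delta\pi\|_r^*$ and $\|\Delta\hat\xi\|_r$ are $O(\theta)$ for every $r\in(1,2)$. So Lemma \ref{est} remains true.

In Lemma \ref{identity}, the added term has zero $\bar\E$-mean, so still $N(0)=J(\bar u_2)$. In \eqref{drift}, the term $\la a,\Delta\xi\ra$ becomes $\la a,\xi-\hat{\bar\xi}\ra$, which has the same $\E^u$-mean as $\la a,\Delta\hat\xi\ra$. Therefore \eqref{inc} gains the single term
\[
\E^u\int_0^T\la\bar H_{\hat\xi}-a,\Delta\hat\xi\ra\,dt
=\E\Big[\Delta Z(T)\int_0^T\la\bar H_{\hat\xi}-a,\Delta\hat\xi\ra\,dt\Big].
\]
The equality holds because $\Delta\hat\xi$ is $\F_t^Y$-adapted, so that the integral has zero $\bar\E$-mean. Since $\Delta Z(T)\to0$ in every $L^j$, this term is $o(\theta)$. The proof of Theorem \ref{main} now applies unchanged.
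\end{proof}

\section{Examples}

In both counterexamples $h=0$, $x_0=0$ and $d_1=d_2=m_1=m_2=1$, so (A4) holds. All primed integrands vanish at the optimum. The optimal states and the adjoint processes therefore satisfy the equations exactly as printed in \cite{ZS20}.

\subsection{The printed inequality needs a correction}\label{ex1}

Take $n=1$, $U_1=U_2=\R$, $b=0$, $\sigma=1$, $G_1=G_2=0$ and
\[
l_1=\tfrac12(u_1-u_2)^2-\tfrac12x^2,\qquad l_2=\tfrac12(u_2-x)^2+u_1.
\]
Then $x=W$ and $u_1[u_2]=\hat u_2$, so all the assumptions of Theorem \ref{main} hold. Since
\[
J(u_2)=\E\int_0^T\big[\tfrac12(u_2-W)^2+u_2\big]dt,
\]
the optimum is $\bar u_2=W-1$, with $\bar u_1=-1$. One finds
\[
\bar P=0,\qquad \bar p=-(T-t)W,\qquad q=Q=0,\qquad \varphi=T-t,\qquad \alpha=-\tfrac12(T-t).
\]
Hence $\bar H_{u_2}=-1$ and $\bar H_{\hat u_2}=1$. Condition \eqref{mp} holds with equality. Condition \eqref{printed} reads $W(t)\ge0$, which is false.

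\subsection{Stability of the response cannot be dropped}\label{ex2}

Take $T=2$, $n=2$, $U_1=\R$ and $U_2=[-1,1]$. Let $c(t)=(2-t)^2$ and $\chi(v)=v-\arctan v$. The function $\chi$ is an odd increasing bijection of $\R$, with $|\chi(v)|\le|v|^3$. Set
\begin{gather*}
dx_1=u_1\,dW,\qquad dx_2=\mathbf 1_{[0,1]}(t)\,u_2\,dt,\\
l_1=\tfrac12(1+c)u_1^2+\int_0^{u_1}\chi(v)\,dv-x_2u_1,\qquad G_1=-\tfrac12x_1^2,\qquad l_2=4u_1^2,\qquad G_2=x_2.
\end{gather*}
By It\^o's isometry,
\[
J_1=\E\int_0^2\Big[\tfrac12cu_1^2+\int_0^{u_1}\chi(v)\,dv-\hat x_2u_1\Big]dt.
\]
So the response is unique and is determined by
\begin{equation}\label{resp}
cu_1+\chi(u_1)=\hat x_2.
\end{equation}
It is uniformly bounded, because $|\hat x_2|\le1$. Also $p_1=-x_1$ and $k_1=-u_1$, so \eqref{resp} can be written as the follower's maximum condition $(1+c)u_1+\chi(u_1)=\hat x_2-\hat k_1$. This defines a smooth Lipschitz function $\psi$. Thus (A1)--(A4) and (B1) hold.

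We claim that $\bar u_2=0$ is optimal. For any $u_2$ and $t\ge1$, we have $\hat x_2(t)=\mu:=\E[x_2(1)\,|\,\F_1^Y]$. Put $\tau=|\mu|^{1/3}\le1$. On $[2-\tau,2]$, equation \eqref{resp} gives $\tau^3\le\tau^2|u_1|+|u_1|^3$, and so $|u_1|\ge\tau/2$. Therefore
\begin{equation}\label{lower}
4\int_0^2u_1^2\,dt\ge|\mu|,\qquad J(u_2)\ge\E(|\mu|+\mu)\ge0=J(0).
\end{equation}

At $\bar u_2=0$ the whole state vanishes, and
\[
H=4\psi^2+\mathbf 1_{[0,1]}\varphi_2u_2+(\delta_1-q_2)\psi+Ql_1.
\]
System \eqref{adj} gives $Q=q_2=0$ and $dq_1=-(1+c)^{-1}\hat\delta_1\,dW$. It also shows that $\varphi_1$ is a martingale with $\varphi_1(2)=-q_1(2)$. Hence $\delta_1=(1+c)^{-1}\hat\delta_1$. Conditioning on $\F_t^Y$ and using $c>0$ a.e., we get $\hat\delta_1=\delta_1=0$. So \eqref{adj} has exactly one solution: $\varphi=(0,1)^\top$, with all other processes zero.

Now $\bar H_{u_2}=\mathbf 1_{[0,1]}$ and $\bar H_{\hat u_2}=0$. Both \eqref{mp} and \eqref{printed} fail on $[0,1]$ for $v=-1$. For the constant control $u_2=\theta$, \eqref{lower} gives
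\[
\E|\Delta x_1(2)|^2=\|\Delta u_1\|_2^2\ge\theta/4.
\]
So the first bound in (B2) fails here, and so does Lemma 3.2 of \cite{ZS20}.

\subsection{Two classes of stable responses}

Write $g(u_1,u_2)$ for the process $ZH_{1u_1}$ in \eqref{fmp}, computed along an arbitrary control pair. Part (ii) below is the usual sensitivity argument for strongly monotone variational inequalities.

\begin{proposition}\label{stable}
Under {\rm(A1)--(A3)}, condition {\rm(B2)} holds in each of the following cases.

{\rm(i)} $U_1=\R^{m_1}$, $h=h(t)$, $b$ and $\sigma$ are affine in $y$, $l_1$ and $G_1$ are quadratic, and $J_1$ is strictly convex in $u_1$. This is the setting of \cite[Section 4]{ZS20}.

{\rm(ii)} $U_1$ is bounded, $b,\sigma,h,l_1,G_1$ have bounded continuous second derivatives, and there is $\lambda>0$ such that, for all admissible $u_1,v_1,u_2$,
\[
\E\int_0^T\la g(u_1,u_2)-g(v_1,u_2),u_1-v_1\ra\,dt\ge\lambda\|u_1-v_1\|_2^2.
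\]
\end{proposition}

\begin{proof}
(i) The response is the unique zero of the derivative of $J_1$ in $u_1$, and this derivative is affine in $(u_1,u_2)$. Hence $u_1[u_2^\theta]=\bar u_1+\theta(u_1[v_2]-\bar u_1)$.

(ii) Keep $\bar u_1$ fixed and change $\bar u_2$ to $u_2^\theta$. By \eqref{sde}, $y$ changes by $O(\theta)$ in every $\Sp^j$. So does $Z$, by \eqref{dZ}. By the proof of Lemma \ref{est}, the processes $p,k,K$ change by $O(\theta)$ in every $\HH^j$. Thus $\|g(\bar u_1,u_2^\theta)-g(\bar u_1,\bar u_2)\|_2=O(\theta)$. Put $\Delta u_1=u_1[u_2^\theta]-\bar u_1$. Monotonicity and \eqref{fmp}, applied to both responses, give
\[
\lambda\|\Delta u_1\|_2^2\le\E\int_0^T\la g(\bar u_1,\bar u_2)-g(\bar u_1,u_2^\theta),\Delta u_1\ra\,dt\le C\theta\|\Delta u_1\|_2.
\]
The moment bounds hold because $U_1$ is bounded.
\end{proof}

\section{Concluding remarks}

Under (A1)--(A4), (B1) and (B2), the leader's maximum principle is the first-order part of the exact identity \eqref{inc}. Section 4 shows that the correction of the pointwise inequality and some stability hypothesis are both unavoidable. We do not claim that the global Lipschitz bounds in (B1), the moment bounds in (B2) or the condition $\rho>2$ are the weakest possible. As in \cite{ZS20}, the existence of an equilibrium and of an adjoint solution is assumed. The verification theorems and the Riccati formulas of \cite{ZS20} are not treated here.

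\end{document}
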